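\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hv}{\mathrm{hv}}
\DeclareMathOperator{\Tr}{Tr}
\title{Optimal quantum algorithms for\\ multiplicative entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many purified quantum queries are needed to estimate the entropy of an $n$-dimensional input within a fixed factor $\gamma>1$? Gur, Hsieh, and Subramanian proved upper bounds of $\Ot(n^{(1+\eta)/(2\gamma^2)})$ for Shannon entropy and $\Ot(n^{1/2+(1+\eta)/(2\gamma^2)})$ for von Neumann entropy, and a lower bound of $\Omega(n^{1/(3\gamma^2)})$. We determine both complexities up to constant factors. If the entropy is promised to be at least $h$, then:
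\begin{itemize}
\item Shannon entropy takes $\Theta\big((n\ln n/h)^{1/(2\gamma^2)}/\sqrt{\ln n}\big)$ queries;
\item von Neumann entropy takes $\Theta\big(n^{1/\gamma^2}(\ln n/h)^{\max\{0,\,1/\gamma^2-1/2\}}/\sqrt{\ln n}\big)$ queries.
\end{itemize}
These bounds hold from $h=n^{-c}$, where $c=c(\gamma)>0$, up to an additive constant below the value of $h$ at which the problem becomes trivial. For every smaller inverse-polynomial $h$, we determine both complexities up to logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

The Shannon entropy $H(\mathbf p)=\sum_i p_i\ln(1/p_i)$ of a distribution and the von Neumann entropy $S(\rho)=-\Tr\rho\ln\rho$ of a state give the rates at which classical and quantum sources can be compressed. The latter also measures the entanglement of a bipartite pure state. Both are expensive to estimate to small additive error. Even given a circuit that prepares a purification of the input, the tasks take about $\sqrt n$ and $n$ queries, respectively, in dimension $n$ \cite{LW19,BKT20,GL20,Wan26}.

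An estimate within a factor $\gamma>1$ is much cheaper. Batu, Dasgupta, Kumar, and Rubinfeld \cite{BDKR05} showed that about $n^{1/\gamma^2}$ classical samples suffice for Shannon entropy, and Valiant \cite{Val11} showed that this exponent is optimal. Gur, Hsieh, and Subramanian \cite{GHS21} introduced the quantum query version of the problem. For inputs with more than $3\gamma+4/\eta$ bits of entropy, their algorithms use $\Ot(n^{(1+\eta)/(2\gamma^2)})$ queries for distributions and $\Ot(n^{1/2+(1+\eta)/(2\gamma^2)})$ queries for states. They proved a lower bound of $\Omega(n^{1/(3\gamma^2)})$ and left the gaps open. This leads to the question studied here:
\begin{center}
\emph{What is the query complexity of estimating entropy within a factor $\gamma$,\\ and how does it depend on the promise?}
\end{center}

\subsection{Main results}

We answer this question up to constant factors for both entropies. Let $Q_H(n,\gamma,h)$ and $Q_S(n,\gamma,h)$ be the purified query complexities of $\gamma$-approximating Shannon and von Neumann entropy, given that the entropy is at least $h$. Throughout, $\gamma>1$ is fixed, $n\to\infty$, and implicit constants may depend on $\gamma$. If $h\ge\gamma^{-2}\ln n$, the answer $\gamma^{-1}\ln n$ is always correct and no queries are needed.

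\subsubsection{Shannon entropy}

\begin{theorem}\label{thm:H}
For every $\gamma>1$ there are $c,C>0$ such that, uniformly for $n^{-c}\le h\le\gamma^{-2}\ln n-C$,
\[
Q_H(n,\gamma,h)=\Theta\left(\frac1{\sqrt{\ln n}}\Big(\frac{n\ln n}{h}\Big)^{1/(2\gamma^2)}\right).
\]
\end{theorem}

For any constant $h>0$ this is $o(n^{1/(2\gamma^2)})$. Thus the loss $\eta$ in \cite{GHS21} can be removed and the logarithmic overhead becomes a saving, under a weaker promise.

\subsubsection{Von Neumann entropy}

\begin{theorem}\label{thm:S}
For every $\gamma>1$ there are $c,C>0$ such that, uniformly for $n^{-c}\le h\le\gamma^{-2}\ln n-C$,
\[
Q_S(n,\gamma,h)=\Theta\left(\frac{n^{1/\gamma^2}}{\sqrt{\ln n}}\Big(\frac{\ln n}{h}\Big)^{\max\{0,\;1/\gamma^2-1/2\}}\right).
\]
\end{theorem}

For example, a factor-$2$ estimate takes $\Theta(n^{1/4}/\sqrt{\ln n})$ queries, whereas \cite{GHS21} placed the exponent between $1/12$ and about $5/8$. The theorem also shows a transition at $\gamma=\sqrt2$, which has no counterpart for distributions. Below this value the hardest states have low entropy, and above it they have high entropy.

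\subsubsection{Lower bounds}

The lower bounds in both theorems hold when the purifying register has dimension $n$, as in \cite{GHS21}. For distributions, we construct two random oracles on which every algorithm with too few queries has exactly the same average acceptance probability. For states, we use the adversary method on a Wishart ensemble and an inverse Jacobi ensemble.

\subsubsection{Inputs of very low entropy}

At the price of logarithmic factors, $h$ may be any inverse polynomial.

\begin{theorem}\label{thm:low}
For fixed $\gamma>1$ and $t>0$,
\[
Q_H(n,\gamma,n^{-t})=\widetilde\Theta\Big(n^{\frac{1+t}{2\gamma^2}}+n^{\frac t2}\Big),\qquad
Q_S(n,\gamma,n^{-t})=\widetilde\Theta\Big(n^{\frac1{\gamma^2}}+n^{\frac{1+t}{\gamma^2}-\frac t2}+n^{\frac t2}\Big).
\]
\end{theorem}

\subsection{Related work}

Table~\ref{tab} compares the bounds. Its second row lists two improvements on \cite{GHS21} that follow from known tools, and which we do not claim as new. Running the estimator of \cite{GHS21} on the standard block encoding of $\rho$ \cite{LC19} gives exponent $(1+\eta)/\gamma^2$ for states. Sample-to-query lifting \cite{WZ23,TWZ25} turns Valiant's bound into $n^{1/(2\gamma^2)-o(1)}$ queries. These leave a quadratic gap for states, and the upper bounds in the last row are smaller for both entropies.

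\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
& Shannon & von Neumann\\\midrule
\cite{GHS21} & $\Ot(n^{(1+\eta)\theta/2})$, \ $\Omega(n^{\theta/3})$ & $\Ot(n^{1/2+(1+\eta)\theta/2})$, \ $\Omega(n^{\theta/3})$\\[3pt]
From known tools & $\Omega(n^{\theta/2-o(1)})$ & $\Ot(n^{(1+\eta)\theta})$, \ $\Omega(n^{\theta/2-o(1)})$\\[3pt]
This work & $\Theta\big(n^{\theta/2}/(\ln n)^{(1-\theta)/2}\big)$ & $\Theta\big(n^{\theta}/(\ln n)^{\min\{1/2,\,1-\theta\}}\big)$\\
\bottomrule
\end{tabular}
\caption{Query bounds when $h$ is a constant. Here $\theta=1/\gamma^2$.}\label{tab}
\end{table}

The other recent work on entropy estimation that we know of concerns additive error $\epsilon$. For von Neumann entropy, Huang et al.\ \cite{HLZ26} use $\Ot(n/\epsilon)$ queries. Fanizza, O'Donnell, and Wadhwa \cite{FOW26} and Wang \cite{Wan26} prove nearly quadratic sample lower bounds, and Wang deduces an $\widetilde\Omega(n/\sqrt\epsilon)$ query lower bound. A multiplicative lower bound needs hard instances whose entropies differ by a factor $\gamma^2$, so it does not follow from these statements.

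Our algorithms keep the split into heavy and light elements from \cite{BDKR05,GHS21}. Estimating the total probability of a set of samples is an idea of Bravyi, Harrow, and Hassidim \cite{BHH11}. Our version for states uses a walk modelled on the mean estimator of Kothari and O'Donnell \cite{KO23}.

Our lower bound for distributions is a Fourier analogue of moment matching with size-biased product priors \cite{WY16}; see \cite{KMSS26} for quantum moment matching with string oracles. The bound for states uses the adversary method \cite{HLS07,Bel15}, with slowly varying weights on Young diagrams as in \cite{BR18}. Random matrices whose moments are content products agreeing to low order were used for sample lower bounds in \cite{FOW26}.

\section{Preliminaries and notation}

Logarithms are natural. We write $L=\ln n$ and $\theta=1/\gamma^2$, and we assume that $n$ is sufficiently large. Tildes hide polylogarithmic factors.

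\subsection{Estimates and input model}

The input is $\rho=\sum_{i=1}^n p_i\ket{v_i}\bra{v_i}$, and $H=\sum_ip_i\ln(1/p_i)$ is its entropy. A \emph{purified oracle} is a unitary $U$ with
\[
U\ket0=\ket\psi=\sum_i\sqrt{p_i}\ket{v_i}\ket{\phi_i},
\]
where the $\ket{\phi_i}$ are orthonormal. For a \emph{distribution}, $\ket{v_i}=\ket i$. For a \emph{state}, the $\ket{v_i}$ are unknown. A query is one use of $U$ or $U^\dagger$, possibly controlled, and we count only queries. A $\gamma$-approximation algorithm must output a number in $[H/\gamma,\gamma H]$ with probability at least $2/3$, for every oracle that meets the promise.

\subsection{Algorithmic tools}

\paragraph{Amplitude estimation \cite{BHMT02}.} If a circuit accepts with probability $s$, then $O(T)$ uses of it and its inverse estimate $s$ within $2\pi\sqrt s/T+\pi^2/T^2$ with probability $0.99$.

\paragraph{Phase estimation.} Given a unit vector $\xi$, $O(1/\epsilon)$ controlled uses of a unitary $W$ draw an eigenphase from the spectral measure of $\xi$ and report it within $\epsilon$ with probability $0.99$. An eigenvector is left intact, so for eigenvectors the failure probability can be reduced by taking medians.

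\paragraph{Evolution under $\rho$.} Controlled $e^{-\ii\rho}$ can be implemented within diamond distance $\epsilon$ using $O(\log(1/\epsilon))$ queries \cite{LC19}. It can also be implemented by an input-independent circuit that consumes $O(1/\epsilon)$ copies of $\rho$ \cite{LMR14,KLL17}.

\paragraph{Tokens and readings.} One query yields a copy of $\rho$. We regard it as a \emph{token} $\ket{v_i}$ whose \emph{label} $i$ is drawn from $\mathbf p$. An \emph{$(\epsilon,\beta)$-reading} of the token leaves it intact and returns $\hat p\in[0,1]$, with a law that depends only on $i$, such that
\begin{equation}\label{eq:read}
|\hat p-p_i|\le\epsilon\max\{p_i,\beta\}.
\end{equation}
For a distribution, amplitude estimation gives a reading with $\Ot(1/(\epsilon\sqrt\beta))$ queries. For a state, phase estimation of $e^{-\ii\rho}$ gives one with $\Ot(1/(\epsilon\beta))$ queries. At this cost, the simulation error and the failure probability can be made any inverse polynomial in $n$. We take polynomially many readings, so we may analyse ideal readings that always satisfy \eqref{eq:read}. This changes the success probability by $o(1)$.

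\section{Estimating entropy with an optimal number of purified queries}

One algorithm gives the upper bounds in Theorems~\ref{thm:H} and~\ref{thm:S}. Its cost adapts to the entropy of the input.

\begin{lemma}\label{lem:main}
For every $\gamma>1$ there are $c>0$ and an algorithm with the following property. If $H\ge n^{-c}$, then with probability at least $0.9$ it outputs a number in $[H/\gamma,\gamma H]$ and uses
\[
O\big(L^{-1/2}(nL/H)^{\theta/2}\big)\qquad\text{or}\qquad O\big(L^{-1/2}n^\theta(L/H)^{\theta-1/2}\big)
\]
queries, for a distribution or a state respectively.
\end{lemma}

Fix
\[
\kappa=\frac{\theta(1-\theta)}{25600},\qquad c=\frac{\kappa}{20},\qquad\beta=n^{\kappa-\theta},\qquad\epsilon=n^{-2c}.
\]
Call a token \emph{light} if its $(\epsilon,\beta)$-reading is below $\beta$, and \emph{heavy} otherwise. Let $m$ be the probability that a token is light, and let $\mathbf q$ be the law of the label of a light token. Then $q_i\le p_i/m$, and $p_i\le2\beta$ on the support of $\mathbf q$. We have
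\begin{equation}\label{eq:split}
H=H_\hv+mY,\qquad H_\hv=\E\big[\mathbf 1_{\rm heavy}\ln(1/p_i)\big],\qquad Y=\E_{\mathbf q}\ln(1/p_i).
\end{equation}
Since $\E_{\mathbf q}[1/p_i]\le n/m$, Jensen's inequality gives $Y\le\ln(n/m)$.

The threshold $\beta$ is polynomially larger than $n^{-\theta}$, so readings will contribute only a lower-order cost. The main task is to bound $Y$. We do so by weighing up to $L$ light tokens together.

\subsection{Weighing a pool of light elements}

\begin{lemma}\label{lem:pool}
Let $0<\tau\le1$. Suppose we hold $k$ tokens with distinct labels $i_1,\dots,i_k$, and let $s=\sum_jp_{i_j}>0$. With probability $0.95$ we can find $\hat s$ with $|\hat s-s|\le s/4+\tau/20$, at the following query cost.
\begin{enumerate}
\item[(a)] For a distribution, $O(\tau^{-1/2})$.
\item[(b)] For a state, $O(1+\sqrt{k\bar m}/\tau)+\Ot(k^4/(\beta_0^2\bar m))$. Here $\beta_0,\bar m\in(0,1]$ are known numbers such that every $p_{i_j}\le\beta_0/2$ and $\sum_{i:\,p_i\le\beta_0}p_i\le\bar m$.
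\end{enumerate}
\end{lemma}

\begin{proof}
For (a), measure the labels and apply amplitude estimation to the event $\{i_1,\dots,i_k\}$. For (b), set $\delta=10^{-3}$, $\epsilon_0=\sqrt{\bar m/k}$ and $\epsilon_1=\delta\epsilon_0/k$.

\emph{A filter that makes no queries.} Phase estimation of $e^{-\ii\rho}$, implemented from copies, tells an eigenvector with $p_i\le\beta_0/2$ from one with $p_i>\beta_0$. Error probability $\epsilon_1^2$ needs $\Ot(\beta_0^{-2}\epsilon_1^{-2})$ copies. Deferring measurements gives an input-independent projector $E'$ and a vector $\ket a$, made of copies of $\ket\psi$ and blank qubits, such that
\[
\|(I-E')\ket{v_i}\ket a\|\le\epsilon_1\ \text{ if }p_i\le\beta_0/2,\qquad
\|E'\ket{v_i}\ket a\|\le\epsilon_1\ \text{ if }p_i>\beta_0.
\]
Attach one copy of $\ket a$ to each token register. This accounts for the second term of the cost. Put $E=(E')^{\otimes k}$ and $D=E+\epsilon_0(I-E)$. Prepare one more copy of $\ket\psi$, whose system register we number $0$, and let
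\[
\xi=\ket\psi\otimes\bigotimes_{j=1}^k\ket{v_{i_j}}\ket a,\qquad\Pi=\ket\psi\bra\psi\otimes I.
\]
The operators $D$ and $\Pi$ commute. Since $\|(I-E)\xi\|\le k\epsilon_1=\delta\epsilon_0$, both $D\xi$ and $\xi':=D^{-1}\xi$ are within $\delta$ of $\xi$.

\emph{A sum of swaps.} Let $J=\sum_{j=1}^k\mathrm{SWAP}_{0j}$. The operator $\bra\psi\mathrm{SWAP}_{0j}\ket\psi$ is $\rho$ acting on token $j$, so $\Pi J\xi=s\xi$. Write $\xi=\xi_\le+\xi_>$ by splitting the Schmidt decomposition of the last copy of $\ket\psi$ according to whether $p_i\le\beta_0$.

The vectors $\mathrm{SWAP}_{0j}\xi_\le$ are orthogonal, because register $0$ holds $\ket{v_{i_j}}$. Hence $\|J\xi_\le\|\le\sqrt{k\bar m}$. Also $\|E\,\mathrm{SWAP}_{0j}\xi_>\|\le\epsilon_1$, by the filter on register $j$ and the orthogonality of the $\ket{\phi_i}$. Therefore
\[
\|DJ\xi\|\le\|EJ\xi\|+\epsilon_0k\le\sqrt{k\bar m}+k\epsilon_1+\epsilon_0k\le3\sqrt{k\bar m}.
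\]
Set $\alpha=\delta/(3\sqrt{k\bar m})$ and $B=\alpha DJD$. This operator is Hermitian and input-independent, and
\[
\|B\xi'\|\le\delta,\qquad\Pi\xi'=\xi',\qquad\Pi B\xi'=\alpha sD\xi.
\]
In particular, $\omega:=2\alpha s\le2\delta/(1-\delta)\le3\delta$.

\emph{The walk.} Let $V=(I+\ii B)(I-\ii B)^{-1}$ and $W=V(2\Pi-I)$. The unitary $W$ costs two queries. For $\zeta=(I+\ii B)\xi'$ we have $\|\zeta-\xi\|\le2\delta$ and
\[
(2\Pi-I)\zeta=(I-\ii B)\xi'+\ii\omega D\xi,\qquad\text{so}\qquad W\zeta=\zeta+\ii\omega VD\xi.
\]
Moreover, $\|VD\xi-\zeta\|=\|D\xi-(I-\ii B)\xi'\|\le3\delta$. It follows that
\[
\|W\zeta-e^{\ii\omega}\zeta\|\le3\delta\omega+\tfrac12\omega^2\|\zeta\|\le5\delta\omega.
\]
An eigenvalue of $W$ whose phase is more than $\omega/4$ from $\omega$ is at distance at least $\omega/(2\pi)$ from $e^{\ii\omega}$. So the projection of $\zeta$ on these eigenspaces has norm at most $10\pi\delta$, and that of $\xi$ has norm at most $34\delta$. Run phase estimation of $W$ on $\xi$ with precision $\min\{1,\alpha\tau/10\}$, and divide the result by $2\alpha$. This fails with probability at most $(34\delta)^2+0.01$.
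\end{proof}

The weight of a pool carries information about
\[
\phi(\tau)=\E_{\mathbf q}\min\{1,p_i/\tau\}.
\]
Define $\textsc{Pool}(k,\tau)$ as follows: draw $k$ light tokens, apply Lemma~\ref{lem:pool}, and answer \emph{large} if $\hat s\ge\tau/2$ and \emph{small} otherwise. We will use it only when $k^2\beta/m=o(1)$, so the labels are distinct with probability $1-o(1)$.

The variable $\sum_j\min\{1,p_{i_j}/\tau\}$ has mean $k\phi(\tau)$ and variance at most $k\phi(\tau)$. If $k\phi(\tau)\le1/40$, Markov's inequality gives $s\le\tau/4$ with probability at least $0.9$. If $k\phi(\tau)\ge40$, Chebyshev's inequality gives $s\ge\tau$ with probability at least $0.9$. Hence, with probability at least $0.8$,
\begin{equation}\label{eq:test}
\text{the answer is \emph{small} if }k\phi(\tau)\le1/40,\quad\text{and \emph{large} if }k\phi(\tau)\ge40.
\end{equation}
Either answer restricts $Y$, by the next lemma.

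\begin{lemma}\label{lem:Y}
If $\Lambda\ge\ln(n/m)$, $e^{-\Lambda}\le\tau\le2\beta$ and $k\ge1$, then
\[
\ln\frac k\tau-\phi(\tau)\Big(k+\ln\frac{2\beta}\tau\Big)\le Y\le\Lambda+1-\phi(\tau)(\Lambda+\ln\tau).
\]
\end{lemma}

\begin{proof}
Let $f(p)=\min\{1,p/\tau\}$. For $0<p\le2\beta$ we have $\ln(kp/\tau)\le f(p)(k+\ln(2\beta/\tau))$, as one checks separately for $p\le\tau$ and $p>\tau$. Averaging gives the lower bound. For $z=\Lambda+\ln\tau$, convexity gives $e^{zf(p)}\le1+e^zf(p)\le1+e^\Lambda p$. By Jensen's inequality,
\[
Y+z\phi(\tau)\le\ln\E_{\mathbf q}\big[e^{zf(p_i)}/p_i\big]\le\ln(n/m+e^\Lambda)\le\Lambda+1.\qedhere
\]
\end{proof}

\subsection{The entropy of the heavy elements}

By \eqref{eq:read}, a heavy token has $|\ln(\hat p/p_i)|\le2\epsilon$. Average $\mathbf 1_{\rm light}$ and $\mathbf 1_{\rm heavy}\ln(1/\hat p)\in[0,L]$ over $O(L^2/\epsilon^2)$ tokens. Subtract $3\epsilon$ from each average, and replace negative values by zero. By Chebyshev's inequality, with probability $0.99$ the results $\hat m$ and $\hat H_\hv$ satisfy
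\begin{equation}\label{eq:heavy}
0\le m-\hat m\le6\epsilon,\qquad0\le H_\hv-\hat H_\hv\le6\epsilon.
\end{equation}
Assume this from now on. We have $mY\le m\ln(n/m)\le2L\max\{m,1/n\}$ and $L\epsilon=o(H)$, so
\begin{equation}\label{eq:Hup}
(1-o(1))H\le\hat H_\hv+2L\hat m.
\end{equation}
If $4L\hat m\le(1-\theta)\hat H_\hv$, the right side is at most $\frac{3-\theta}2\hat H_\hv$. Since $\theta(3-\theta)/2<1$, we get $\theta H\le\hat H_\hv\le H$, and $\gamma\hat H_\hv$ is a correct answer.

Otherwise, \eqref{eq:Hup} and $H\ge m\ln(1/(2\beta))$ give
\begin{equation}\label{eq:m}
H\le\frac{12L\hat m}{1-\theta},\qquad\hat m=\Theta(H/L).
\end{equation}
The eigenvalues that are at most $n^{-c}$ have total weight at most $H/(cL)$. We may therefore use Lemma~\ref{lem:pool}(b) with $\beta_0=n^{-c}$ and $\bar m=\min\{1,12\hat m/(c(1-\theta))\}$. Also, $k^2\beta/m=o(1)$ for $k\le L$.

\subsection{Combining the estimates}

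Let $C_1=42+\max_{j\ge0}(3j-160\kappa2^j)$ and $r=\lfloor\log_2L\rfloor$. The algorithm is as follows.
\begin{enumerate}
\item Compute $\hat m$ and $\hat H_\hv$. If $4L\hat m\le(1-\theta)\hat H_\hv$, return $\gamma\hat H_\hv$.
\item Set $\Lambda=\ln(n/\hat m)$. For $j=0,\dots,r$, take the majority answer of $O(j+1)$ runs of $\textsc{Pool}(k_j,\tau_j)$, where
\[
k_j=2^{r-j},\qquad\tau_j=2^{r+2j}e^{-\theta\Lambda-C_1}.
\]
\item Let $j$ be the first index with answer \emph{small}, or $j=r+1$ if there is none. Return $\gamma(\hat H_\hv+\hat m\hat Y)$, where
\[
\hat Y=\theta\Lambda+C_1-3j-40-160\kappa2^j.
\]
\end{enumerate}

\paragraph{Correctness.} Suppose we reach step 2. Choose the number of repetitions so that the $j$th majority violates \eqref{eq:test} with probability at most $2^{-j}/100$, and assume that none does. By \eqref{eq:m}, $L\le\Lambda\le(1+2c)L$. For large $n$, every $\tau_j$ satisfies
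\[
e^{-\theta\Lambda}\le\tau_j\le2\beta,\qquad\ln(2\beta/\tau_j)\le\ln(2\beta)+\theta\Lambda\le2\kappa L.
\]

We first show that $\hat Y\le Y$. If $j\le r$, then $\phi(\tau_j)\le40/k_j$. Since $L/k_j\le2^{j+1}$ and $\ln(k_j/\tau_j)\ge\theta\Lambda+C_1-3j$, Lemma~\ref{lem:Y} gives the claim. If $j=r+1$, then $2^j>L$, and $Y\ge\ln(1/(2\beta))\ge\theta\Lambda-2\kappa L\ge\hat Y$.

Next, if $j\ge1$, then $\phi(\tau_{j-1})\ge1/(40k_{j-1})\ge2^j/(80L)$. Since $\Lambda+\ln\tau_{j-1}\ge(1-\theta)L$, Lemma~\ref{lem:Y} gives
\[
Y\le\Lambda+1-(1-\theta)2^j/80.
\]
This also holds for $j=0$, because $Y\le\Lambda$. Hence $\theta Y\le\theta\Lambda+1-320\kappa2^j$, and the choice of $C_1$ yields
\[
\theta Y+1\le\hat Y\le Y.
\]
By \eqref{eq:split} and \eqref{eq:heavy},
\[
H\ge\hat H_\hv+\hat m\hat Y\ge\theta H+m-6\epsilon(1+\Lambda)\ge\theta H,
\]
where the last step uses $m=\Omega(n^{-c}/L)$. Multiplying by $\gamma$ shows that the output is correct.

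\paragraph{Complexity.} Step 2 uses $O(\sum_j(j+1)k_j)=O(L)$ light tokens. With probability $0.99$ they are found among $O(L/m)=\Ot(n^c)$ tokens. So the algorithm takes $\Ot(\epsilon^{-2})$ readings in all. These cost $\Ot(n^{\theta/2-4c})$ queries for a distribution and $\Ot(n^{\theta-14c})$ for a state. The additive terms in Lemma~\ref{lem:pool}(b) total $\Ot(n^{3c})$. The remaining cost is, respectively, of order
\[
\sum_j\frac{j+1}{\sqrt{\tau_j}}=O\Big(\frac{(n/\hat m)^{\theta/2}}{\sqrt L}\Big)
\qquad\text{and}\qquad
\sum_j(j+1)\frac{\sqrt{k_j\bar m}}{\tau_j}=O\Big(\frac{\sqrt{\hat m}\,(n/\hat m)^\theta}{\sqrt L}\Big).
\]
These bounds are $\widetilde\Omega(n^{\theta/2})$ and $\widetilde\Omega(n^{\theta-c/2})$, so they dominate. Substituting $\hat m=\Theta(H/L)$ proves Lemma~\ref{lem:main}. \qed

\subsection{Proving the upper bounds}

For Theorems~\ref{thm:H} and~\ref{thm:S}, maximise the bounds of Lemma~\ref{lem:main} over $h\le H\le L$, and stop the algorithm if it exceeds the resulting budget.

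For Theorem~\ref{thm:low}, let $w=1-\max_ip_i$ and $w_0=e^{-4/(1-\theta)}$. Since $H\le w\ln(en/w)$, the promise gives $w=\widetilde\Omega(n^{-t})$. The largest of $O(1)$ readings of constant precision determines $w$ within $w_0/4$ with probability $0.99$. So we can certify that $w\ge w_0/2$ or that $w\le w_0$. In the first case $H\ge w_0/2$, and Lemma~\ref{lem:main} suffices.

In the second case the top eigenvalue is separated from the others by a constant. Its eigenvector can thus be marked with $\Ot(1)$ queries, to any inverse-polynomial error. Amplitude estimation finds $\hat w=(1\pm L^{-2})w$ with $\Ot(n^{t/2})$ queries. Fixed-point amplitude amplification \cite{YLC14} gives a purified oracle for the normalised remainder $q_i=p_i/w$, again to any inverse-polynomial error, at $\Ot(w^{-1/2})$ queries per use. Put
\[
M=\max\{1,e^5\hat w(n/\hat w)^\theta\},\qquad Y'=\E_{\mathbf q}\min\{\ln(1/p_i),\ln(M/w)\}.
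\]
Clearly $Y'\le H/w$. Since $\E_{\mathbf q}\max\{0,\ln(1/(nq_i))\}\le1$, and the top eigenvalue contributes at most $w$ to $H$,
\[
H/w\le2+\E_{\mathbf q}\min\{\ln(1/p_i),\ln(n/w)\}.
\]
Now $\ln(1/p_i)\ge\theta\ln(1/p_i)+4$ on the remainder, and $\ln(M/w)\ge\theta\ln(n/w)+4$. Hence $Y'\ge\theta H/w+2$.

We have $Y'=\ln(1/w)-\E_{\mathbf q}\ln\max\{q_i,1/M\}=O(L)$. So $\Ot(1)$ readings of the remainder, with parameters $(1/10,1/M)$, give $\hat Y'$ within $1/2$ of $Y'$. Then $\hat w(\hat Y'-1)\in[\theta H,H]$, and we return $\gamma$ times this number. The readings cost $\Ot(\sqrt{M/w})$ queries for a distribution and $\Ot(M/\sqrt w)$ for a state. Maximising over $w$ gives the stated bounds. \qed

\section{Lower bounds}

Let $d=n-1$, and index the basis of $\C^n$ by $0,\dots,d$. For $A\in\C^{d\times d}$ put
\[
\ket A=\sum_{i,j=1}^dA_{ij}\ket i\ket j,\qquad K_A=\ket A\bra{00}-\ket{00}\bra A,\qquad\rho_A=AA^\dagger/\|A\|_F^2.
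\]
Our oracles are the rotations $e^{\varphi K_A}$. Such an oracle prepares a purification of
\[
(1-w_A)\ket0\bra0\oplus w_A\rho_A,\qquad w_A=\sin^2(\varphi\|A\|_F).
\]
If $A$ is diagonal, it is an oracle for a distribution.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $n^{\Omega(1)}\le M\le n^{1-\Omega(1)}$, and put $M_0=M$ and $M_1=d$. There are two pairs $(A_0,A_1)$ of random matrices in which each $A_\sigma$ satisfies, with probability at least $0.99$,
\begin{equation}\label{eq:good}
\big|\|A_\sigma\|_F^2-1\big|\le L^{-2},\qquad|S(\rho_{A_\sigma})-\ln M_\sigma|\le C_0.
\end{equation}
For every $\varphi>0$, identifying $\sigma$ from $e^{\varphi K_{A_\sigma}}$, with error at most $0.4$ for each $\sigma$, takes
\begin{enumerate}
\item[(a)] $\Omega(\sqrt{M/L}/\varphi)$ queries for the first pair, which is diagonal;
\item[(b)] $\Omega(M/(\varphi\sqrt L))$ queries for the second pair.
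\end{enumerate}
\end{lemma}

\subsection{From hard pairs to the theorems}

Let $C_2=C_0+3$ and $C=4C_2$. For $h/(\theta L-C)\le w\le1$, set
\[
\varphi=\arcsin\sqrt w=\Theta(\sqrt w),\qquad M=e^{-3C_2}w(n/w)^\theta\le n^\theta,
\]
and suppose that $M\ge n^{\Omega(1)}$. Under \eqref{eq:good} we have $w_A=w(1+O(L^{-2}))$. The binary entropy of $w_A$ lies between $w_A\ln(1/w_A)$ and $w_A\ln(e/w_A)$. So the entropies $H_0$ and $H_1$ of the two inputs satisfy
\[
\theta\ln(n/w)-4C_2\le H_0/w\le\theta\ln(n/w)-2C_2,\qquad H_1/w\ge\ln(n/w)-C_2.
\]
Both are at least $h$, and the upper bound on $\gamma H_0$ is below the lower bound on $H_1/\gamma$. A $\gamma$-approximation algorithm therefore identifies $\sigma$ with error at most $1/3+0.01$. Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:lb}
Q_H=\Omega\big(L^{-1/2}(n/w)^{\theta/2}\big),\qquad Q_S=\Omega\big(L^{-1/2}n^\theta w^{1/2-\theta}\big).
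\end{equation}
The choices $w=h/(\theta L-C)$ and $w=1$ complete the proofs of Theorems~\ref{thm:H} and~\ref{thm:S}.

For Theorem~\ref{thm:low}, consider the distributions $(1-w,w)$ with $w=n^{-t}$ and $w=Ln^{-t}$. They meet the promise, and their entropy ratio tends to infinity. They have rotation oracles at distance $\Ot(n^{-t/2})$, so the hybrid argument gives $\widetilde\Omega(n^{t/2})$. The term $n^\theta$ comes from \eqref{eq:lb} with $w=1$. The two remaining terms exceed $n^{t/2}$ only if $\theta(1+t)>t$. In that case $w=n^{-t}/(\theta L-C)$ has $M\ge n^{\Omega(1)}$, and \eqref{eq:lb} gives both terms. \qed

\subsection{Hard distributions}

We prove Lemma~\ref{lem:hard}(a). Let $N=\sqrt{M/L}$ and $x_\sigma=N/\sqrt{M_\sigma}$, so $0<x_1<x_0=L^{-1/2}$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and has support inside $(-\pi,\pi)$. With $y_j=j+1/2$, the functions $\cos(y_jt)$, $j\ge0$, form an orthogonal basis of the even functions on $[-\pi,\pi]$. Expand
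\[
\chi(t)\big(\cos(x_0t)-\cos(x_1t)\big)=\sum_{j\ge0}c_j\cos(y_jt).
\]
The fourth derivative of the left side is $O(1/L)$, so integration by parts gives $|c_j|=O(y_j^{-4}/L)$. The series converges uniformly, and $t=0$ shows that $\sum_jc_j=0$. Let $c_j^\pm$ be the positive and negative parts of $c_j$. The probability measures
\[
\nu_0\propto\delta_{x_0}+\sum_jc_j^-\delta_{y_j},\qquad\nu_1\propto\delta_{x_1}+\sum_jc_j^+\delta_{y_j}
\]
have the same normalising constant. Hence $\E_{\nu_0}\cos(xt)=\E_{\nu_1}\cos(xt)$ for $|t|\le1$.

The diagonal entries $a_1,\dots,a_d$ of $A_\sigma$ are independent. For each atom $x$ of $\nu_\sigma$, an entry has absolute value $x/N$ with probability $\nu_\sigma(x)N^2/(dx^2)$, and a uniform sign. Otherwise it is zero. These probabilities sum to at most $1$, since every atom is at least $x_1=N/\sqrt d$. For any function $F$,
\begin{equation}\label{eq:bias}
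\E\sum_ia_i^2F(|a_i|)=\E_{\nu_\sigma}F(x/N).
\end{equation}

\paragraph{Entropies.} By \eqref{eq:bias}, $\|A_\sigma\|_F^2$ has mean $1$ and variance at most $\E_{\nu_\sigma}x^2/N^2=O(1/M)$. Also,
\[
\E\sum_ia_i^2|\ln(M_\sigma a_i^2)|=\E_{\nu_\sigma}|\ln(x^2/x_\sigma^2)|=O\Big(\sum_j\frac{L+|\ln y_j|}{Ly_j^4}\Big)=O(1).
\]
Chebyshev's and Markov's inequalities now give \eqref{eq:good}.

\paragraph{Indistinguishability.} The characteristic function of an entry has value $1$ and derivative $0$ at the origin. By \eqref{eq:bias}, its second derivative is $-d^{-1}\E_{\nu_\sigma}\cos(xt/N)$. So the two characteristic functions agree on $[-N,N]$.

Write $K_A=\sum_ia_iK_i$, where each $K_i$ has eigenvalues $0$ and $\pm\ii$. Replace the oracle in a $T$-query algorithm by $(\prod_ie^{\varphi a_iK_i/l})^l$. The acceptance probability becomes a finite linear combination of functions $\exp(\ii\sum_it_ia_i)$ with all $|t_i|\le2T\varphi$. If $2T\varphi\le N$, its expectation does not depend on $\sigma$. As $l\to\infty$, the Lie product formula and bounded convergence give the same conclusion for the true oracle. Hence $T>N/(2\varphi)$. \qed

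\subsection{Hard states}

We prove Lemma~\ref{lem:hard}(b). Let $\ell=\lceil L\rceil$. After increasing $M$ by a factor of at most $2$, we may assume that $M=\ell(\ell-1)u$ for an integer $u$. Put
\[
a=\ell u,\qquad b=(\ell-1)u,\qquad N=\sqrt{Mb}=M/\sqrt\ell,
\]
so that $1/b-1/a=1/M$. Take independent standard complex Gaussian matrices $Z\in\C^{d\times d}$ and $Z_0\in\C^{d\times M}$. Let $G$ consist of the first $d+b$ rows of an independent Haar-random $(d+a)\times d$ isometry. Define
\[
X_0=\frac{Z_0Z_0^\dagger}M,\qquad X_1=\frac ba(G^\dagger G)^{-1},\qquad A_\sigma=\frac1dX_\sigma^{1/2}Z.
\]
The moments of these matrices are governed by
\[
r_0(x)=1+\frac xM,\qquad r_1(x)=\frac{1-x/a}{1-x/b}=1+\frac{x/M}{1-x/b},\qquad\tilde r_\sigma(x)=\Big(1+\frac xd\Big)^2r_\sigma(x).
\]
For $|x|\le b/2$,
\begin{equation}\label{eq:r}
\tfrac12\le r_\sigma(x)\le2,\qquad|r_0(x)-r_1(x)|\le2x^2/N^2.
\end{equation}
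On $[-d,b/2]$ we have $r_\sigma\le2$, $0\le r_\sigma'\le4/M$ and $0\le r_\sigma''\le16/N^2$. On that interval, therefore,
\begin{equation}\label{eq:r2}
\tilde r_\sigma''\le\frac{64}{N^2}+\frac{32}{Md}+\frac4{d^2}\le\frac{100}{N^2}.
\end{equation}

\paragraph{Polynomials and Young diagrams.} We recall some standard facts \cite{GW09,Mac95}. The box of a diagram $\lambda$ in row $i$ and column $j$ has content $c(\square)=j-i$. We write $\lambda+x$ or $\lambda-y$ for the diagram obtained by adding a box of content $x$ or removing one of content $y$. Let $\mathsf h_\lambda$ be the product of the hook lengths. The irreducible representation $V_\lambda$ of $U(d)$ has character $s_\lambda$ and dimension $\mathsf h_\lambda^{-1}\prod_\square(d+c(\square))$. Pieri's rule states that $V_\lambda\otimes\C^d=\bigoplus_xV_{\lambda+x}$.

Give the polynomials in the variables $z_\alpha$, $\alpha\in[d]^2$, the inner product $\E[\overline{f(Z)}g(Z)]$. Multiplication by $z_\alpha$ has adjoint $\partial_\alpha$. Under $U(d)\times U(d)$, the polynomials split into inequivalent irreducible spaces $\cP_\lambda\cong V_\lambda\otimes V_\lambda$, with projectors $P_\lambda$. An orthonormal basis of $\cP_\lambda$ satisfies
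\begin{equation}\label{eq:kernel}
\sum_ff(A)\overline{f(B)}=s_\lambda(AB^\dagger)/\mathsf h_\lambda.
\end{equation}

Kerov's transition measure \cite{Ker93} is the probability distribution $\pi_\lambda(x)=\mathsf h_\lambda/\mathsf h_{\lambda+x}$ on the addable contents $x$. With $y$ ranging over the removable contents, it satisfies
\[
\sum_x\frac{\pi_\lambda(x)}{z-x}=\frac{\prod_y(z-y)}{\prod_x(z-x)}=\frac1z\prod_{\square\in\lambda}\frac{(z-c(\square))^2}{(z-c(\square))^2-1}.
\]
Evaluating at a removable content $y$, and expanding at infinity, gives
\begin{equation}\label{eq:kerov}
\sum_x\frac{\pi_\lambda(x)}{x-y}=0,\qquad\Phi(\lambda):=\sum_x\pi_\lambda(x)x^4=3\sum_{\square\in\lambda}c(\square)^2+\binom{|\lambda|+1}2.
\end{equation}

Let $\cY=\{\lambda:\Phi(\lambda)<N^2\}$ and $\cV=\bigoplus_{\lambda\in\cY}\cP_\lambda$. The set $\cY$ is closed under removing boxes, and its members have $|\lambda|\le2N$. A box of content $\pm j$ forces $\Phi\ge3(1^2+\dots+j^2)\ge j^3$. Let $\cY^+$ consist of the diagrams in $\cY$ with at most one box added. All their contents have absolute value at most $N^{2/3}+1\le b/2$. In particular, they have fewer than $M<d$ rows.

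The next two lemmas are proved in Appendices~\ref{app:mom} and~\ref{app:leak}. Let $\mathcal H_\sigma$ be the $L^2$ space of the law of $A_\sigma$.

\begin{lemma}\label{lem:mom}
Let $R_\sigma(\lambda)=\prod_{\square\in\lambda}\big(r_\sigma(c(\square))/d^2\big)$. The map $\iota_\sigma$ that sends $f\in\cP_\lambda$ to $R_\sigma(\lambda)^{-1/2}f(A_\sigma)$ is an isometry from $\bigoplus_{\lambda\in\cY^+}\cP_\lambda$ into $\mathcal H_\sigma$. Moreover, for $\lambda\in\cY$,
\begin{equation}\label{eq:trans}
\sum_\alpha\partial_\alpha P_{\lambda+x}z_\alpha P_\lambda=\pi_\lambda(x)(d+x)^2P_\lambda.
\end{equation}
\end{lemma}

Thus, for $f\in\cV$, multiplying $\iota_\sigma f$ by the entry $A_\alpha$ gives $\iota_\sigma T_\alpha f$, where
\begin{equation}\label{eq:T}
T_\alpha P_\lambda=\frac1d\sum_x\sqrt{r_\sigma(x)}\,P_{\lambda+x}z_\alpha P_\lambda.
\end{equation}
Multiplying by conjugate entries leaves the space of polynomials, but only slightly.

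\begin{lemma}\label{lem:leak}
If $F_\alpha\in\cV$ and $\sum_\alpha\|F_\alpha\|^2=1$, then the distance in $\mathcal H_\sigma$ from $\sum_\alpha\overline{A_\alpha}\,\iota_\sigma F_\alpha$ to $\iota_\sigma\cV$ is at most $8/N$.
\end{lemma}

\paragraph{Entropies.} Lemma~\ref{lem:mom} and \eqref{eq:kernel} give $\E s_\lambda(A_\sigma A_\sigma^\dagger)=\mathsf h_\lambda^{-1}\prod_\square\tilde r_\sigma(c(\square))$. From the diagrams with at most two boxes we get $\E\|A_\sigma\|_F^2=1$ and
\[
\E\|A_\sigma\|_F^4=\frac{\tilde r_\sigma(1)+\tilde r_\sigma(-1)}2\le1+\frac{50}{N^2},\qquad
\E\Tr\big[(A_\sigma A_\sigma^\dagger)^2\big]=\frac{\tilde r_\sigma(1)-\tilde r_\sigma(-1)}2=O\Big(\frac1M\Big).
\]
So the first condition in \eqref{eq:good} holds with probability $1-o(1)$. The state $\rho_{A_0}$ has rank at most $M$. By Markov's inequality, with probability $0.995$ it also has $S(\rho_{A_0})\ge-\ln\Tr\rho_{A_0}^2\ge\ln M-O(1)$.

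For $A_1$, note that $I-G^\dagger G$ has rank at most $u$. Hence $X_1=b/a$ on the range of a projector $P$ of rank $d-u$, and $PA_1A_1^\dagger P=(b/a)PZZ^\dagger P/d^2$. The trace of this matrix has mean $1-O(1/L)$ and standard deviation at most $1/d$. Its norm is at most $9/d$ with probability $1-o(1)$, by the standard bound $\|Z\|\le3\sqrt d$. Pinching by $\{P,I-P\}$ averages two unitary conjugates of a state, so it adds at most $\ln2$ to the entropy. Therefore, with probability $1-o(1)$,
\[
\ln d\ge S(\rho_{A_1})\ge(1-O(1/L))\ln(d/10)-\ln2=\ln d-O(1).
\]
This proves \eqref{eq:good}.

\paragraph{The adversary operator.} Define $\Gamma:\mathcal H_0\to\mathcal H_1$ by
\[
\Gamma=\sum_{\lambda\in\cY}g(\lambda)\,\iota_1P_\lambda\iota_0^\dagger,\qquad g(\lambda)=\max\{0,1-\Phi(\lambda)/N^2\}.
\]
It has norm $1$ and maps the constant function $1$ to itself. Its integral kernel stays square-integrable after multiplication by an entry of $A_0$ or $A_1$, so all the commutators below are bounded operators. We claim that $\Delta_\alpha=\Gamma A_\alpha-A_\alpha\Gamma$ satisfies
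\begin{equation}\label{eq:comm}
\sum_\alpha\|\Delta_\alpha f\|^2=O(N^{-2})\|f\|^2\qquad\text{for all }f\in\mathcal H_0.
\end{equation}

First take a unit vector $f\in\iota_0\cP_\lambda$ with $\lambda\in\cY$. By \eqref{eq:trans} and \eqref{eq:T}, the left side equals
\[
\sum_x\pi_\lambda(x)(1+x/d)^2\Big(g(\lambda+x)\sqrt{r_0(x)}-g(\lambda)\sqrt{r_1(x)}\Big)^2.
\]
We have $\Phi(\lambda+x)-\Phi(\lambda)=3x^2+|\lambda|+1$. With \eqref{eq:r}, this shows that the last bracket is $O((x^2+N)/N^2)$. So the sum is $O((\Phi(\lambda)+N^2)/N^4)=O(N^{-2})$. By \eqref{eq:trans} there are no cross terms between different $\lambda$, so \eqref{eq:comm} holds on $\iota_0\cV$.

Now take $f\perp\iota_0\cV$. Then $\Gamma f=0$, and the square root of the left side is at most
\[
\sup_F\Big|\Big\langle\sum_\alpha\overline{A_\alpha}\,\iota_0F_\alpha,\;f\Big\rangle\Big|\le\frac8N\|f\|,
\]
where $F$ ranges over the families in Lemma~\ref{lem:leak}. This proves \eqref{eq:comm}.

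The same proof applies to $\Gamma^\dagger$, with the two ensembles exchanged. The two bounds control the two terms of $K_A$, and give $\|\Gamma K_{A_0}-K_{A_1}\Gamma\|=O(1/N)$. The identity
\[
\Gamma e^{\varphi K_{A_0}}-e^{\varphi K_{A_1}}\Gamma=\int_0^\varphi e^{(\varphi-s)K_{A_1}}(\Gamma K_{A_0}-K_{A_1}\Gamma)e^{sK_{A_0}}\,ds
\]
holds pointwise on integral kernels. Its left side therefore has norm $O(\varphi/N)$. The same bound holds for inverse and controlled queries.

\paragraph{Progress.} Defer all measurements. As a function of $A_\sigma$, the state of the algorithm is a unit vector $\Psi_\sigma$ in the tensor product of $\mathcal H_\sigma$ with the workspace. The quantity $\langle\Psi_1,\Gamma\Psi_0\rangle$ starts at $1$. Input-independent unitaries preserve it, and a query changes it by $O(\varphi/N)$. If the final error probabilities are $e_0,e_1\le0.4$, splitting by the output bit bounds its final modulus by
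\[
\sqrt{e_0(1-e_1)}+\sqrt{e_1(1-e_0)}\le2\sqrt{0.24}<0.98.
\]
So the algorithm makes $\Omega(N/\varphi)=\Omega(M/(\varphi\sqrt L))$ queries. \qed

\section{Conclusions and outlook}

Theorems~\ref{thm:H} and~\ref{thm:S} close the gaps left in \cite{GHS21} for the purified query model and every fixed $\gamma$. Several questions remain. We have not optimised the gate count of the walk in Lemma~\ref{lem:pool}, or the constants as $\gamma\to1$. Our algorithms apply to any input model that can emulate a purified oracle, including frequency vectors and quantum samples, but our lower bounds do not cover these stronger models. Finally, the logarithmic factors in Theorem~\ref{thm:low} are open for $t>c$.

\appendix

\section{Moments of the two ensembles}\label{app:mom}

We prove Lemma~\ref{lem:mom}. The Wishart and Jacobi moments that it uses are classical, and we derive them for completeness.

Let $X$ be a unitarily invariant positive semidefinite random matrix, and let $V_\lambda(X)$ be its action on $V_\lambda$. By Schur's lemma, $\E V_\lambda(X)$ is a scalar $e_\lambda(X)$. Evaluating it on a highest weight vector gives
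\[
e_\lambda(X)=\E\prod_{j:\,\lambda_j>0}(D_j/D_{j-1})^{\lambda_j},
\]
where $D_j$ is the $j$th leading principal minor of $X$ and $D_0=1$.

For $Z_0Z_0^\dagger$, Gram--Schmidt shows that the ratios $D_j/D_{j-1}$ are independent Gamma variables of shape $M-j+1$. Hence $e_\lambda(Z_0Z_0^\dagger)=\prod_\square(M+c(\square))$.

Next let $W_a=Z_1^\dagger Z_1$, where $Z_1$ is a standard Gaussian $(d+a)\times d$ matrix. For $W_a^{-1}$, the ratio $D_{j-1}/D_j$ is the squared distance from column $j$ of $Z_1$ to the span of the later columns. These are independent Gamma variables of shape $a+j$. Hence $e_\lambda(W_a^{-1})=\prod_\square(a-c(\square))^{-1}$ whenever $\lambda_1\le a$.

The isometry in the polar decomposition of $Z_1$ is Haar-random and independent of $W_a$. Take $G$ to be its first $d+b$ rows. Then $W_a^{1/2}G^\dagger GW_a^{1/2}$ has the law of $W_b$. By independence,
\[
e_\lambda(W_b^{-1})=e_\lambda\big((G^\dagger G)^{-1}\big)\,e_\lambda(W_a^{-1}).
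\]
It follows that $e_\lambda(X_\sigma)=\prod_\square r_\sigma(c(\square))$ for both $\sigma$ and all $\lambda\in\cY^+$.

The substitution $f(z)\mapsto f(X^{1/2}z)$ preserves each $\cP_\lambda$ and acts on it as $V_\lambda(X^{\mathsf T})^{1/2}\otimes I$. Averaging over $Z$ and then over $X_\sigma$ shows that different $\cP_\lambda$ stay orthogonal in $\mathcal H_\sigma$. It also shows that $\E|f(A_\sigma)|^2=R_\sigma(\lambda)\|f\|^2$ for $f\in\cP_\lambda$. So $\iota_\sigma$ is an isometry.

The left side of \eqref{eq:trans} is equivariant, so it is a scalar multiple of $P_\lambda$. Multiplying \eqref{eq:kernel} by $\Tr AB^\dagger$ and applying Pieri's rule gives
\[
\sum_\alpha z_\alpha P_\lambda\partial_\alpha=\sum_x\pi_\lambda(x)^{-1}P_{\lambda+x}.
\]
Taking the trace against $P_{\lambda+x}$ shows that the scalar is $\pi_\lambda(x)^{-1}\dim\cP_{\lambda+x}/\dim\cP_\lambda$. By the dimension formula, this equals $\pi_\lambda(x)(d+x)^2$. \qed

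\section{Multiplication by conjugate entries}\label{app:leak}

We prove Lemma~\ref{lem:leak}, and drop the index $\sigma$. The function $\sum_\alpha\overline{A_\alpha}\,\iota F_\alpha$ has squared norm $\sum_{\alpha,\alpha'}\langle T_{\alpha'}F_\alpha,T_\alpha F_{\alpha'}\rangle$. Its projection on $\iota\cV$ is $\iota\sum_\alpha T_\alpha^\dagger F_\alpha$. The squared distance is therefore $\langle F,\mathcal LF\rangle$, where $\mathcal L$ is the compression to $\cV\otimes\C^{d^2}$ of
\[
\sum_{\alpha,\alpha'}\big(T_{\alpha'}^\dagger T_\alpha-T_\alpha T_{\alpha'}^\dagger\big)\otimes\ket\alpha\bra{\alpha'}.
\]
We compute all the eigenvalues of $\mathcal L$.

\paragraph{Off-diagonal blocks.} Neither product connects $\cP_\mu$ to $\cP_{\mu'}$ for $\mu'\ne\mu$, unless $\mu'$ is obtained from $\mu$ by moving one box. Suppose its content changes from $y$ to $x$. The first product then passes through $\mu\cup\mu'$ and the second through $\mu\cap\mu'$. By \eqref{eq:T}, both carry the factor $\sqrt{r(x)r(y)}/d^2$. So the block is a multiple of $P_{\mu'}[\partial_{\alpha'},z_\alpha]P_\mu=0$. We may thus fix $\mu\in\cY$.

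\paragraph{A partial transpose.} The following computation is in the style of Green's characteristic identities \cite{Gre71}. Let $E_{ij}$ be the action of $\ket i\bra j\in\mathfrak{gl}_d$ on $V_\mu$. Put
\[
\mathsf X=\sum_{i,j}E_{ji}\otimes\ket i\bra j,\qquad\mathsf Y=\mathsf X^t-d,
\]
where $t$ transposes the factor $\C^d$. The Casimir operator $\sum E_{ij}E_{ji}$ has value $\sum_i\mu_i(\mu_i+d+1-2i)$ at highest weight $\mu$. Comparing these values shows that $\mathsf X=x$ on $V_{\mu+x}\subset V_\mu\otimes\C^d$. It also shows that $\mathsf Y=\mu_i-i$ on the component of $V_\mu\otimes(\C^d)^*$ in which $\mu_i$ is lowered by one. So the eigenvalues of $\mathsf Y$ are the removable contents $y$, with eigenspaces $V_{\mu-y}$, together with $-d$, which comes from $i=d$.

Let $\Pi^x=\sum\Pi_{ij}\otimes\ket i\bra j$ be the projector on $V_{\mu+x}$, rescaled so that $\sum_i\Pi_{ii}=I$. This is possible by Schur's lemma. Equivariance gives $[E_{li},\Pi_{lj}]=\delta_{ij}\Pi_{ll}-\Pi_{ij}$. Hence
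\[
x\Pi_{ij}=\sum_lE_{li}\Pi_{lj}=\sum_l\Pi_{lj}E_{li}+\delta_{ij}I-d\,\Pi_{ij},
\]
which says that $(\Pi^x)^t=(x-\mathsf Y)^{-1}$.

\paragraph{Diagonal blocks.} The map $F\mapsto P_{\mu+x}\sum_\alpha z_\alpha F_\alpha$ is equivariant on $(V_\mu\otimes\C^d)^{\otimes2}$, which is multiplicity-free under $U(d)\times U(d)$. By Schur's lemma, with the constant fixed by \eqref{eq:trans},
\[
\sum_{\alpha,\alpha'}P_\mu\partial_\alpha P_{\mu+x}z_{\alpha'}P_\mu\otimes\ket\alpha\bra{\alpha'}=\pi_\mu(x)(d+x)^2\,\Pi^x\otimes\Pi^x.
\]
Taking the partial transpose shows that the first product in $\mathcal L$ contributes
\[
\sum_x\pi_\mu(x)\,\tilde r(x)\,(x-\mathsf Y)^{-1}\otimes(x-\mathsf Y)^{-1}.
\]
The second product has quadratic form $d^{-2}\sum_yr(y)\|P_{\mu-y}\sum_\alpha\partial_\alpha F_\alpha\|^2$. The map $F\mapsto\sum_\alpha\partial_\alpha F_\alpha$ is equivariant on $(V_\mu\otimes(\C^d)^*)^{\otimes2}$. So the term indexed by $y$ is $\kappa_yr(y)$ times the projector on $V_{\mu-y}\otimes V_{\mu-y}$, where $\kappa_y$ does not depend on the function $r$.

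Set $\kappa_{-d}=0$. On the joint eigenspace $(y,y')$ of the two copies of $\mathsf Y$, the operator $\mathcal L$ is thus the scalar on the left of
\begin{equation}\label{eq:dd}
\sum_x\frac{\pi_\mu(x)\tilde r(x)}{(x-y)(x-y')}-\delta_{yy'}\kappa_yr(y)=\sum_x\pi_\mu(x)\,\tilde r[x,y,y'].
\end{equation}
Here $\tilde r[x,y,y']$ is the second divided difference. We verify \eqref{eq:dd} in three cases.
\begin{itemize}
\item If $y\ne y'$, the two sides differ by
\[
\frac1{y-y'}\sum_x\pi_\mu(x)\Big(\frac{\tilde r(y)}{x-y}-\frac{\tilde r(y')}{x-y'}\Big).
\]
This vanishes by \eqref{eq:kerov} and $\tilde r(-d)=0$.
\item If $y=y'=-d$, the sides agree term by term, because $\tilde r$ has a double zero at $-d$.
\item If $y=y'\ne-d$, write $\tilde r[x,y,y]=\frac{\tilde r(x)-\tilde r(y)}{(x-y)^2}-\frac{\tilde r'(y)}{x-y}$. The last term averages to zero by \eqref{eq:kerov}. So the sides differ by $r(y)$ times a number that does not depend on $r$. For the function $r\equiv1$ we have $T_\alpha=z_\alpha/d$, and both sides equal $d^{-2}$. That number is therefore zero.
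\end{itemize}
Finally, $x,y,y'\in[-d,b/2]$. The mean value theorem for divided differences and \eqref{eq:r2} give $\tilde r[x,y,y']\le50/N^2$. Hence every eigenvalue of $\mathcal L$ is at most $50/N^2<(8/N)^2$. \qed

\end{document}
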